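# Minimax rates, up to logarithms, for the cross-correlation of rough Matérn fields with unknown marginals at every site

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G05, 62G20, 62M30, 62M40

*Keywords:* Cross-correlation; Gaussian copula; Infill asymptotics; Matérn; Nonstationary; Ranks

## Abstract

We consider $N$ independent realizations of a bivariate process on a regular grid of $n$ sites in $[0,1]^d$, $d\ge2$. The dependence is that of a Gaussian nonstationary Matérn model with known smoothnesses $\nu_1\le\nu_2<1$ and a common, unknown, smooth anisotropy function. Each variable has an arbitrary unknown continuous distribution at every site. We show that the effective sample size for the cross-correlation coefficient is
$$\min\{Nn,\;N^2n^{1-\nu_2/d},\;N^3n^{1-(\nu_1+\nu_2)/d}\}.$$
Under polynomial limits on the growth of $N$, we determine the minimax rate up to logarithmic factors, both for a constant coefficient and for a spatially varying one of Hölder order at least $1/3$. The latter rate has a floor that no number of sites can lower. The rates are attained by an explicit estimator that counts changes of rank between nearby sites. For smoother fields we prove a lower bound only.

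## 1. Introduction

Environmental data often consist of several variables recorded at many sites on few occasions. A climate model, for instance, may supply temperature and precipitation at thousands of grid cells for a few dozen winters. The relationship between the variables changes from place to place, and so does the distribution of each. Our goal is to determine how accurately the relationship can be estimated when the distributions are unknown.

Paciorek and Schervish [19] and Stein [22] constructed Matérn covariances with local parameters, and Gneiting et al. [8] introduced the multivariate Matérn model. Kleiber and Nychka [15] combined these ideas and proposed a spatially varying cross-correlation coefficient; see also [14]. They sought estimators free of distributional assumptions, and asked how the number of sites $n$ and the number of realizations $N$ combine. Their kernel smoothers retain a variance of order $1/N$, however large $n$ is.

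The usual way to leave marginal distributions free is a Gaussian copula, fitted through ranks; Bücher and Klein [3] review spatial copulas. Klaassen and Wellner [13], Hoff et al. [11] and Segers et al. [21] developed the efficiency theory for a fixed number of coordinates. Liu et al. [16] obtained entrywise accuracy $N^{-1/2}$, up to logarithms, in high dimensions. Dey et al. [6] used ranks for functional data with location-dependent transformations. This work does not describe the information gained by refining a spatial grid.

Such information is normally extracted from increments or local likelihoods, as in Anderes and Stein [2] and Datta and Stein [5]. Chan and Wood [4] allowed a smooth unknown transformation shared by all sites. When each site has its own transformation, increments of the observations are of no use, and what remains is the ordering of the $N$ realizations at each site.

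The main idea of this article is that these orderings are informative where a realization overtakes others in both variables at once. For $d\ge2$ and known smoothnesses $0<\nu_1\le\nu_2<1$, put $\kappa=\nu_1+\nu_2$ and
$$
n_{\rm eff}=\min\{Nn,\;N^2n^{1-\nu_2/d},\;N^3n^{1-\kappa/d}\},\qquad
\lambda_0=\max\{N^{-2/\nu_2},\,N^{-3/\kappa}\}.\tag{1}
$$
Consider the model of Section 2 with $3\le N\le n^a$. If the coefficient has Hölder order $\alpha\ge1/3$ and $a<2\alpha/d$, we prove that its pointwise minimax rate is
$$n_{\rm eff}^{-\alpha/(2\alpha+d)}+\lambda_0^\alpha$$
up to logarithms. For a constant coefficient and $N\to\infty$, the rate is $n_{\rm eff}^{-1/2}$, again up to a logarithm. Thus all $nN$ observations count once $N\ge n^{\nu_2/d}$, while below this threshold information grows like the square or cube of $N$.

Section 2 sets out the model and Section 3 the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the Appendix.

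## 2. Nonstationary bivariate Matérn with unknown marginals

Let $\Sigma(x)$ be a positive definite $d\times d$ matrix, and let $\varphi_{x,t}$ be the square root of the normal density with mean $x$ and covariance $t^2\Sigma(x)/2$. Take jointly Gaussian white noises $W_1,W_2$ on $\mathbb R^d\times(0,\infty)$, with intensity $du\,dt/t$ and correlation $\beta(u)$ at $(u,t)$. Define
$$Z_i(x)=\{2/\Gamma(\nu_i)\}^{1/2}\iint t^{\nu_i}e^{-t^2/2}\varphi_{x,t}(u)\,W_i(du,dt).$$
This is the scale mixture of [15] written as a convolution of correlated noises, a familiar device [17]. With $\beta_{ii}=1$ and $\beta_{12}=\beta_{21}=\beta$, its covariances are
$$
C_{ij}(x,y)=\frac{2}{\sqrt{\Gamma(\nu_i)\Gamma(\nu_j)}}\int_0^\infty t^{\nu_i+\nu_j-1}G^{ij}_t(x,y)\,dt,\qquad
G^{ij}_t=e^{-t^2}\int\beta_{ij}\varphi_{x,t}\varphi_{y,t}\,du.\tag{2}
$$
Write $\bar\Sigma=\{\Sigma(x)+\Sigma(y)\}/2$, $Q=(x-y)'\bar\Sigma^{-1}(x-y)$ and $\Delta=|\Sigma(x)|^{1/4}|\Sigma(y)|^{1/4}|\bar\Sigma|^{-1/2}$. Since $\int\varphi_{x,t}\varphi_{y,t}=\Delta e^{-Q/(4t^2)}$, the direct covariances are nonstationary Matérn:
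$$C_{ii}(x,y)=\Delta\,\frac{2^{1-\nu_i}}{\Gamma(\nu_i)}\,Q^{\nu_i/2}K_{\nu_i}(Q^{1/2}).\tag{3}$$

For constant $\beta$, this is the model of [15, Theorem 1] with a common anisotropy function and constant smoothnesses. The co-located correlation is then $\beta\,\Gamma(\kappa/2)/\sqrt{\Gamma(\nu_1)\Gamma(\nu_2)}$. For varying $\beta$, Lemma 8 below shows that small increments of $Z_1$ and $Z_2$ at $x$ have limiting correlation $c_\nu\beta(x)$, where
$$c_\nu=|\Gamma(-\kappa/2)|\big/\sqrt{\Gamma(-\nu_1)\Gamma(-\nu_2)}\in(0,1].$$

Let $\mathcal S=\{0,h,\dots,1-h\}^d$, where $d\ge2$, $h$ is a power of $1/2$, and $n=h^{-d}$. From independent copies $Z^1,\dots,Z^N$, $N\ge3$, we observe
$$Y_i^k(s)=g_{i,s}\big(Z_i^k(s)\big),\qquad i=1,2,\quad s\in\mathcal S.$$
The $g_{i,s}$ are unknown, unrelated, strictly increasing functions. They absorb all local means and variances, and permit any continuous marginal distributions.

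Fix $\alpha>0$, $0<\beta_0<1$ and constants $L,L_1,L_2,\ldots\ge1$. The class $\mathcal M_\alpha$ consists of all $(\beta,\Sigma,g)$ for which:

- $|\beta|\le\beta_0$, and $\beta$ has Hölder norm of order $\alpha$ at most $L$ on $\mathbb R^d$;
- $\Sigma$ has eigenvalues in $[1/L,L]$, and its derivatives of order $m$ are bounded by $L_m$.

The subclass with constant $\beta$ is $\mathcal M_c$. We fix a target location $x_0\in(0,1)^d$. Except in Theorem 7, $0<\nu_1\le\nu_2<1$. Constants, including those implied by $\lesssim$, depend only on $d,\nu_1,\nu_2,\alpha,a,x_0$ and the class bounds.

## 3. Estimation

### 3.1. Rank crossings

Let $e$ be the first coordinate vector. For an ordered triple $\omega=(k,k_1,k_2)$ of distinct realizations, put
$$F_i^\omega(x,\ell)=\mathbf 1\{Y_i^k(x+\ell e)>Y_i^{k_i}(x+\ell e)\}-\mathbf 1\{Y_i^k(x)>Y_i^{k_i}(x)\}.$$
This records whether $k$ overtakes $k_i$ in variable $i$, is overtaken by it, or neither. It does not depend on $g$. Crossings of a fixed level by a single process are a classical tool [7,12].

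The ratio $\mathbb E(F_1F_2)/\mathbb E|F_1F_2|$ will be seen to converge, as $\ell\to0$, to
$$\theta(x)=\Theta\big(c_\nu\beta(x)/2\big),\qquad
\Theta(\rho)=\frac{\pi\rho}{2(\sqrt{1-\rho^2}+\rho\arcsin\rho)}.$$
Here $\Theta(\rho)=\mathbb E(\xi_1\xi_2)/\mathbb E|\xi_1\xi_2|$ for a centered normal pair with correlation $\rho$. The function $\Theta$ is smooth with positive derivative on $[-1/2,1/2]$, and $\theta$ does not involve $\Sigma$.

### 3.2. Extrapolation in the lag

Convergence in $\ell$ is slow, so we use Richardson extrapolation. Let $\mathcal E$ consist of all nonempty finite sums of positive numbers of the form $m+a_1\nu_1+a_2\nu_2$, with integers $m\ge0$ and $|a_1|+|a_2|\le2$. It has finitely many elements in any bounded interval. Define weights $w_j$ and an operator $\mathcal R$ by
$$\sum_jw_jz^j=\prod_{\gamma\in\mathcal E,\ \gamma\le\alpha+2d}\frac{z-2^\gamma}{1-2^\gamma},\qquad \mathcal Rf=\sum_jw_jf(2^jh).$$
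Then $\mathcal R1=1$, and $\mathcal R\ell^\gamma=0$ for each $\gamma$ in the product. Set
$$U^\omega(x)=\mathcal R\big[\ell^{-\kappa}F_1^\omega F_2^\omega\big],\qquad V^\omega(x)=\mathcal R\big[\ell^{-\kappa}|F_1^\omega F_2^\omega|\big],$$
and let $U(x),V(x)$ be their averages over all triples. For each $k$, the sum over $k_1\ne k_2$ is a product of two sums minus a diagonal term, so the cost is $O(N^2)$ per site.

### 3.3. Local estimates

Let $\lambda_1$ be half the distance from $x_0$ to the boundary. For a bandwidth $\lambda\le\lambda_1$, write $\operatorname{av}$ for the average over grid sites within distance $\lambda$ of $x_0$. Let $p(x)$ list the monomials of degree less than $\alpha$ in $(x-x_0)/\lambda$, beginning with $1$. Define $\hat\theta$ as the first entry of
$$\{\operatorname{av}(Vpp')\}^{-1}\operatorname{av}(Up),$$
or as zero if the matrix is singular. The estimator $\hat\beta$ is the $b\in[-1,1]$ for which $\Theta(c_\nu b/2)$ is closest to $\hat\theta$.

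## 4. Asymptotic minimax error

Define
$$J(\ell)=N\prod_{i=1}^2\min(1,N\ell^{\nu_i})=\min\{N,N^2\ell^{\nu_2},N^3\ell^\kappa\}.$$
Informally, $J(\ell)$ counts the realizations that change rank in both variables within a cell of side $\ell$. The quantities in (1) satisfy $n_{\rm eff}=nJ(h)$ and $J(\lambda_0)=1$.

### 4.1. Bias and variance

Write $T^\omega=U^\omega-\theta V^\omega$ and $\varepsilon(\ell)=\ell^\alpha\log(2+1/\ell)$. For two triples, let $I=\{i:\{k,k_i\}=\{k',k_i'\}\}$ and $\nu_I=\sum_{i\in I}\nu_i$.

**Lemma 1.** *Let $r_+=\max(|x-y|,h)$. For small $h$, uniformly over $\mathcal M_\alpha$,*
$$|\mathbb ET^\omega(x)|\lesssim\varepsilon(h),\qquad 1\lesssim\mathbb EV^\omega(x)\le\mathbb E|V^\omega(x)|\lesssim1,$$
$$|\mathbb EV^\omega(x)V^{\omega'}(y)|\lesssim r_+^{-\nu_I},\qquad
|\mathbb ET^\omega(x)T^{\omega'}(y)|\lesssim r_+^{-\nu_I}\{(h/r_+)^{2d}+\varepsilon(h)^2\}.$$

The last bound is the essential one. Crossings are strongly clustered, yet the residuals $T^\omega$ are nearly uncorrelated beyond a few grid steps.

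**Proposition 2.** *There is $C$ such that, for large $n$, $Ch\le\lambda\le\lambda_1$ and $z>0$,*
$$\sup_{\mathcal M_\alpha}\mathbb P\Big(|\hat\beta-\beta(x_0)|>z\big\{\lambda^\alpha+(\lambda^dn_{\rm eff})^{-1/2}+\varepsilon(h)\big\}\Big)\lesssim\frac1z+\frac1{J(\lambda)}.$$
*On $\mathcal M_c$ the term $\lambda^\alpha$ can be omitted.*

Kleiber and Nychka [15, Section 2.1] instead multiply the Matérn cross-covariance by a function $\beta(x,y)$. Proposition 2 also holds for any such model, with target $\beta(x_0,x_0)$ and model-dependent constants. This requires that $\beta(x,y)$ be infinitely differentiable and that the model remain valid when $\beta$ is divided by $\beta_0$.

### 4.2. Information in the ranks

By *the ranks* we mean the orderings of the $N$ realizations for all pairs $(i,s)$. Let $\mathbb P_0$ and $\mathbb P_1$ be latent laws with $\Sigma$ the identity, where $\beta=0$ under $\mathbb P_0$ and $|\beta|\le\delta\le1/2$ under $\mathbb P_1$. The next two lemmas hold for all $\nu_1,\nu_2>0$.

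**Lemma 3.** *Let $v$ be the total variation distance between the two laws of the ranks. Every test $\phi$ based on $Y$ satisfies*
$$\sup_g\mathbb E_0\phi+\sup_g\mathbb E_1(1-\phi)\ge1-v.$$

To bound $v$, we recover the ranks by looking at few latent values. A *search* of variable $i$ reveals values $Z_i^k(s)$ one at a time, from a fixed finite set of sites that need not lie on the grid. Its choices, including when to stop, depend only on its own earlier answers and on independent randomization. Let $A_i^k$ be the set of sites it reveals in realization $k$. For finite sets $A_1,A_2$, let
$$\mathcal I(A_1,A_2)=\big\|C_{11}(A_1,A_1)^{-1/2}\,C_{12}(A_1,A_2)\,C_{22}(A_2,A_2)^{-1/2}\big\|_F^2$$
be the sum of squared canonical correlations under $\mathbb P_1$.

**Lemma 4.** *Suppose that each of the two searches begins with $m\ge0$ prescribed queries, and that the event $\mathcal G$ is determined by their answers. The total variation distance $v'$ between the two laws of the joint search record satisfies*
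$$v'^2\le2\,\mathbb P_0(\mathcal G^c)+\sqrt m\,\delta+2m\delta^2+2\,\mathbb E_0\Big[\mathbf 1_{\mathcal G}\sum_k\mathcal I(A_1^k,A_2^k)\Big].$$

The use of Ramsey's theorem in proving Lemma 3 follows an idea of Moran et al. [18]. Studying a function through an algorithm that reveals few inputs is an idea of Schramm and Steif [20]. Hadar et al. [10] bound information about a correlation by the number of bits communicated. Lemma 4 charges only for the overlap of the two searches, which produces the product in $J$.

### 4.3. Minimax rates

The infima below are over all estimators based on $Y$.

**Theorem 5.** *Let $d\ge2$, $0<\nu_1\le\nu_2<1$, $\alpha\ge1/3$, and $3\le N\le n^a$ with $a<2\alpha/d$.*

(i) *For each $\eta>0$ there are a constant $z$ and a choice of bandwidth such that, for large $n$,*
$$\sup_{\mathcal M_\alpha}\mathbb P\Big(|\hat\beta-\beta(x_0)|>z\big\{n_{\rm eff}^{-\alpha/(2\alpha+d)}+\lambda_0^\alpha\big\}\Big)\le\eta.$$

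(ii) *There is $c>0$ such that, for large $n$,*
$$\inf_{\tilde\beta}\sup_{\mathcal M_\alpha}\mathbb P\Big(|\tilde\beta-\beta(x_0)|\ge c\big\{(n_{\rm eff}\log n)^{-\alpha/(2\alpha+d)}+\lambda_0^\alpha(\log N)^{-\alpha/\nu_2}\big\}\Big)\ge\frac14.$$

**Theorem 6.** *Let $d\ge2$, $0<\nu_1\le\nu_2<1$ and $3\le N\le n^a$, for any fixed $a$. Construct $\hat\beta$ with $\lambda=\lambda_1$ and $\alpha>d(1+a)/2$. For large $n$ and all $z>0$,*
$$\sup_{\mathcal M_c}\mathbb P\big(|\hat\beta-\beta|>z\,n_{\rm eff}^{-1/2}\big)\lesssim\frac1z+\frac1N,\qquad
\inf_{\tilde\beta}\sup_{\mathcal M_c}\mathbb P\big(|\tilde\beta-\beta|\ge c\,(n_{\rm eff}\log n)^{-1/2}\big)\ge\frac14.$$
*If $N$ is fixed, no estimator is uniformly consistent over $\mathcal M_c$.*

**Theorem 7.** *Let $0<\nu_1\le\nu_2<\infty$ and $3\le N\le n^a$. For large $n$,*
$$\inf_{\tilde\beta}\sup_{\mathcal M_c}\mathbb P\Big(|\tilde\beta-\beta|\ge c\,N^{-1/2}\big(nN\sqrt{\log n}\big)^{-d/(2d+2\nu_2)}\Big)\ge\frac14.$$
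*In particular, the rate $(nN)^{-1/2}$ is unattainable if $N\sqrt{\log n}=o(n^{\nu_2/d})$.*

All the lower bounds hold even when $\Sigma$ is known to be the identity.

## 5. Examples

### 5.1. Exponential covariances in the plane

Let $d=2$ and $\nu_1=\nu_2=1/2$, so that $n_{\rm eff}=\min(Nn,N^3\sqrt n)$. For a Lipschitz coefficient, Theorem 5 gives three regimes.

| Number of realizations | Minimax rate, up to logarithms |
|---|---|
| $N\le n^{1/18}$ | $N^{-3}$ |
| $n^{1/18}\le N\le n^{1/2}$ | $N^{-3/4}n^{-1/8}$ |
| $n^{1/2}\le N\le n^a$, $a<1$ | $(nN)^{-1/4}$ |

For comparison, take $Y=Z$ and $\beta=0$. A kernel average of co-located products, with weights $q_s\ge0$ summing to one, has variance
$$N^{-1}\sum_{s,s'}q_sq_{s'}C_{11}(s,s')C_{22}(s,s')\gtrsim N^{-1}$$
for every bandwidth. Each rate in the table is $o(N^{-1/2})$ as $N\to\infty$.

### 5.2. Smooth climate fields

The climate example of [15] has $d=2$ and $\nu_1=\nu_2=2$. Suppose $\beta$ is constant. With $g$ and $\Sigma$ known, whitening produces $nN$ independent normal pairs, giving the rate $(nN)^{-1/2}$. With $g$ unknown, Theorem 7 limits the effective sample size to order $N^{3/2}n^{1/2}(\log n)^{1/4}$. Full accuracy then requires nearly as many years as grid cells.

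## 6. Discussion

For rough fields, the results describe how sites and realizations trade off when marginal distributions are unrestricted. Kleiber and Nychka found that their smoother needs $N\to\infty$. Theorem 6 shows that this is necessary for every estimator in the present model. It also shows that, for a constant coefficient, arbitrarily slow growth of $N$ already gives an error that decays polynomially in $n$.

A logarithmic gap remains between the upper and lower bounds. When $\nu_2\ge1$ we have no matching estimator. We have not treated nugget effects, irregular sites, or unknown or varying smoothness. Finally, the extrapolation weights can be large, and we make no claim about performance in small samples.

## Appendix

From (3), on bounded sets,
$$C_{ii}(x,y)\ge0,\qquad 1-C_{ii}(x,y)\asymp|x-y|^{2\nu_i}.\tag{4}$$
A *power sum* $P(\tau)$ is a linear combination of powers $\tau^\gamma$, $\gamma\in\mathcal E$, with uniformly bounded exponents and coefficients. The symbol $P$ may denote a different one at each occurrence. Products of power sums are power sums, and $\mathcal RP(\ell/r)=O((h/r)^{\alpha+2d})$ for $r\ge h$. Put $X_i(x,\ell)=\ell^{-\nu_i}\{Z_i(x+\ell e)-Z_i(x)\}$.

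**Lemma 8.** *Let $x,y\in[0,1]^d$, $\mu=(\nu_i+\nu_j)/2$, $q=e'\Sigma(x)^{-1}e$ and*
$$\Omega_{ij}(x)=2\beta_{ij}(x)\,|\Gamma(-\mu)|\,(q/4)^\mu\big/\sqrt{\Gamma(\nu_i)\Gamma(\nu_j)}.$$

(a) *For bounded $\ell$, both $\operatorname{Cov}(X_i(x,\ell),X_j(x,\ell))-\Omega_{ij}(x)$ and $\operatorname{Cov}(X_i(x,\ell),Z_j(x))$ have the form $P(\ell)+O(\varepsilon(\ell))$.*

*If $r=|x-y|>0$, and $\tau=\ell/r$ and $\tau'=\ell'/r$ are at most $1/4$, then:*

(b) $\operatorname{Cov}\big(X_i(x,\ell),\,r^{-\nu_j}\{Z_j(y)-Z_j(x)\}\big)=P(\tau)+O(\tau^d+\varepsilon(\ell))$;

(c) *$\operatorname{Cov}(X_i(x,\ell),X_j(y,\ell'))$ is a sum of boundedly many products $P(\tau)P(\tau')$, plus $O((\tau+\tau')^{2d})$.*

**Proof.** Let $\partial^m$ denote any derivative of total order $m$ in $(x,y)$. Differentiating the Gaussian kernels gives
$$|\partial^mG_t^{ij}|\lesssim t^{-m}\exp(-t^2/2-c|x-y|^2/t^2).$$
Since $2\mu<2$, integration over $t$ yields
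$$|\partial^mC_{ij}(x,y)|\lesssim|x-y|^{2\mu-m},\qquad m\ge2.\tag{5}$$
For (c), write the double difference as an integral of the mixed derivative over $[0,\ell]\times[0,\ell']$, and Taylor expand using (5). The resulting terms are bounded multiples of $\tau^{m-\nu_i}\tau'^{\,m'-\nu_j}$ with $m,m'\ge1$.

Next we claim that, for $x',y'\in\{x,x+\ell e\}$,
$$C_{ij}(x',y')=C_{ij}(x,x)+\sum_{1\le m<2\mu+\alpha}b_m\ell^m+\sum_{0\le m<\alpha}b_m'\ell^{m+2\mu}+O(\ell^{2\mu}\varepsilon(\ell)).\tag{6}$$
Split $\beta_{ij}$ into its Taylor polynomial at $x$, of degree less than $\alpha$, and a remainder of size $O(|u-x|^\alpha)$.

For the polynomial, note that $\varphi_{x',t}\varphi_{y',t}$ is $\Delta e^{-Q/(4t^2)}$ times a normal density. The mean of this density, and its covariance divided by $t^2$, are smooth functions of $\ell$ alone. The contribution to (2) is therefore a finite combination, with coefficients smooth in $\ell$, of the functions $Q^{(\mu+m)/2}K_{\mu+m}(Q^{1/2})$. Since $\mu$ is not an integer, each equals $A(Q)+Q^{\mu+m}B(Q)$ with $A,B$ entire. Also $Q$ is either zero or $\ell^2$ times a smooth positive function. This contribution has an expansion of the form (6).

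The part of $G_t^{ij}$ due to the remainder has $m$th derivative in $\ell$ of size $O((t+\ell)^\alpha t^{-m}e^{-t^2/2})$. Expand it at $\ell=0$ through degree $m_*-1$, where $m_*=\lceil2\mu+\alpha\rceil$. The coefficients are integrable against $t^{2\mu-1}dt$. The integrated error is at most a constant times
$$\int_0^\ell t^{2\mu-1}\Big(\ell^\alpha+\sum_{m<m_*}\ell^mt^{\alpha-m}\Big)dt+\ell^{m_*}\int_\ell^\infty t^{2\mu+\alpha-m_*-1}e^{-t^2/2}dt\lesssim\ell^{2\mu}\varepsilon(\ell).$$
This proves (6), the constant term being identified by continuity.

Now (6), together with a Taylor expansion of $C_{ij}(x+\ell e,y)$ based on (5), expresses each covariance in (a) and (b) as a combination of powers plus the stated error. The covariances are bounded, by (4) and Cauchy–Schwarz. The exponents come from a fixed finite set, and distinct powers are linearly independent on $[1/8,1/4]$. Hence the coefficients are uniformly bounded. All positive exponents belong to $\mathcal E$.

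Nonpositive exponents can occur only in $\operatorname{Cov}(X_i,X_j)$, so it remains to find its limit. Substitute $t=\ell s$ in (2). The factor
$$e^{-\ell^2s^2}\int\beta_{ij}\,(\varphi_{x+\ell e,\ell s}-\varphi_{x,\ell s})^2\,du$$
is $O(\min(1,s^{-2}))$ and tends to $2\beta_{ij}(x)(1-e^{-q/(4s^2)})$. Dominated convergence against $s^{2\mu-1}ds$ gives the limit $\Omega_{ij}(x)$. $\square$

**Proof of Lemma 1.** Put $D_i=Z_i^k-Z_i^{k_i}$, $u_i=D_i(x)$ and $\xi_i=\ell^{-\nu_i}\{D_i(x+\ell e)-u_i\}$. Define $D_i',u_i',\xi_i',F_i'$ likewise from $(\omega',y,\ell')$. The lags used by $\mathcal R$ satisfy $\ell,\ell'\asymp h$. Let $r=|x-y|$.

*Nondegeneracy.* For $i\notin I$, put $v_i=u_i'$. For $i\in I$ we have $D_i'=\pm D_i$, and we put $v_i=r^{-\nu_i}(u_i'\mp u_i)$, omitting this coordinate if $r=0$.

The covariance of $(u,v)$ has eigenvalues bounded above and away from zero. Indeed, it dominates $1-\beta_0$ times its value at $\beta=0$, so the two variables can be considered separately. If $i\notin I$, then $u_i,v_i$ have variance $2$ and covariance at most $1$ in modulus. If $i\in I$, their covariance matrix is bounded and has determinant $4r^{-2\nu_i}\{1-C_{ii}(x,y)^2\}\asymp1$, by (4).

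*Nearby sites.* Suppose $r\le C_1h$, with $C_1$ a constant to be chosen. Let $w$ collect $u_1,u_2$ and the $u_i'$ with $i\notin I$. Let $\tilde w$ be obtained by dividing each coordinate by the corresponding $h^{\nu_i}$. If $F_1F_2F_1'F_2'\ne0$, then $|\tilde w|\lesssim|(\xi,\xi')|$.

By Gaussian regression, the density of $w$ multiplied by $\mathbb E[(1+|(\xi,\xi')|)^5\mid w]$ is uniformly bounded. Since $w$ has at most four coordinates, the conditional Markov inequality gives
$$\mathbb E|F_1F_2F_1'F_2'|\lesssim\int(1+|\tilde w|)^{-5}dw\lesssim h^{2\kappa-\nu_I}.$$
This proves both two-point bounds in this range.

*Distant sites.* Suppose $r>C_1h$. Almost surely, $F_i=\operatorname{sign}\xi_i$ if $u_i=-s_i\ell^{\nu_i}\xi_i$ for some $s_i\in(0,1)$, and $F_i=0$ otherwise. Let $H,H'$ be bounded linear combinations of $\xi_1\xi_2$ and $|\xi_1\xi_2|$. Changing variables from $u,u'$ to $s,s'$ gives
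$$\frac{\mathbb E\,H(F)H'(F')}{(\ell\ell')^\kappa}=r^{-\nu_I}\int_{[0,1]^4}\int_{\mathbb R^4}H(\xi)H'(\xi')\,f(u,v,\xi,\xi')\,d\xi\,d\xi'\,ds\,ds'.\tag{7}$$
Here $f$ is the joint normal density, evaluated at
$$u_i=-s_ir^{\nu_i}\tau^{\nu_i}\xi_i,\qquad
v_i=\begin{cases}-s_i'r^{\nu_i}\tau'^{\,\nu_i}\xi_i',&i\notin I,\\ -s_i'\tau'^{\,\nu_i}\xi_i'\pm s_i\tau^{\nu_i}\xi_i,&i\in I.\end{cases}$$

Let $\mathbf a$ list $\tau^{\nu_1},\tau^{\nu_2}$, the covariances of $\xi$ with $(u,v)$, and the entries of $\operatorname{Cov}(\xi)$ minus their limits as $\ell\to0$. Define $\mathbf a'$ likewise, and let $\mathbf c=\operatorname{Cov}(\xi,\xi')$. The integral in (7) is $\Psi(\mathbf a,\mathbf a',\mathbf c)$, for a function $\Psi$ that does not depend on $\ell,\ell'$.

At the origin, the blocks $(u,v)$, $\xi$ and $\xi'$ are independent. They are uniformly nondegenerate, since the limiting correlation of $\xi$ is $c_\nu\beta(x)/2$. Differentiation under the Gaussian integral shows that each derivative of $\Psi$ is uniformly bounded on a fixed neighborhood of the origin. By Lemma 8, the arguments lie in this neighborhood when $C_1$ is large and $h$ is small. Boundedness of $\Psi$ gives the bound for $V$.

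For $T$, take $H(\xi)=\xi_1\xi_2-\theta(x)|\xi_1\xi_2|$, and take $H'$ with $\theta(y)$. If $\mathbf a=0$ and $\mathbf c=0$, the integral over $\xi$ factors out and vanishes by the definition of $\theta$. Thus
$$\Psi(0,\mathbf a',0)=\Psi(\mathbf a,0,0)=0.$$
Consequently, each monomial in a Taylor polynomial of $\Psi$ contains a coordinate of $\mathbf c$, or coordinates of both $\mathbf a$ and $\mathbf a'$.

Put $\rho=(h/r)^d+\varepsilon(h)$, and expand $\Psi$ to a fixed order high enough that the remainder is $O(\rho^2)$. By Lemma 8, the coordinates of $\mathbf a$ are $P(\tau)+O(\rho)$, with errors not depending on $\ell'$. The symmetric statement holds for $\mathbf a'$. The coordinates of $\mathbf c$ are $\sum P(\tau)P(\tau')+O(\rho^2)$.

Substitute these expressions and multiply out. A term containing an error from $\mathbf c$, or errors from both $\mathbf a$ and $\mathbf a'$, is $O(\rho^2)$. Every other term is a power sum in one lag times a bounded function of the other. Applying $\mathcal R$ in both lags makes such a term $O((h/r)^{2d})$. Hence $|\mathbb ET^\omega(x)T^{\omega'}(y)|\lesssim r^{-\nu_I}\rho^2$, as required.

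*One site.* The same change of variables expresses $\ell^{-\kappa}\mathbb EH(F)$ as a smooth function of arguments of the form $P(\ell)+O(\varepsilon(h))$. Its value at the origin is the density of $u$ at zero times the limiting $\mathbb EH(\xi)$. For $V$, this value is bounded above and away from zero. For $T$ it vanishes, and Taylor expansion followed by $\mathcal R$ leaves $O(\varepsilon(h))$. $\square$

**Proof of Proposition 2.** We may assume $J(\lambda)\ge1$. Disjoint triples are independent. Overlapping pairs of triples with a given $I$ share at least $1+|I|$ indices, so they form a fraction $O(N^{-1-|I|})$ of all pairs. Moreover,
$$\sum_IN^{-1-|I|}\ell^{-\nu_I}=N^{-1}\prod_i\Big(1+\frac1{N\ell^{\nu_i}}\Big)\le\frac4{J(\ell)}.$$
Since $\nu_I<d$, the average of $r_+^{-\nu_I}$ over pairs of sites in the window is $O(\lambda^{-\nu_I})$. The average of $r_+^{-\nu_I}(h/r_+)^{2d}$ is $O((h/\lambda)^dh^{-\nu_I})$. Lemma 1 therefore gives
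$$\mathbb E|\operatorname{av}\{(U-\theta V)p\}|^2\lesssim(\lambda^dn_{\rm eff})^{-1}+\varepsilon(h)^2.\tag{8}$$
It also shows that each entry of $\mathbf V=\operatorname{av}(Vpp')$ has variance $O(1/J(\lambda))$. For $\lambda\ge Ch$, the matrix $\mathbb E\mathbf V$ is uniformly positive definite. By Chebyshev's inequality, $\|\mathbf V^{-1}\|\lesssim1$ outside an event of probability $O(1/J(\lambda))$.

Taylor's theorem gives $\theta=p'\mathbf b+O(\lambda^\alpha)$ in the window, where $\mathbf b$ has first entry $\theta(x_0)$. Then
$$\mathbf V^{-1}\operatorname{av}(Up)-\mathbf b=\mathbf V^{-1}\big[\operatorname{av}\{(U-\theta V)p\}+\operatorname{av}\{V(\theta-p'\mathbf b)p\}\big].$$
The second average has expected norm $O(\lambda^\alpha)$, and vanishes for constant $\beta$. Apply (8), Markov's inequality and the lower bound on $\Theta'$.

For the multiplicative model mentioned after the proposition, $C_{12}=A+Q^{\kappa/2}B$ with $A,B$ smooth in $(x,y)$. This gives (5), (6) and the limit $\Omega_{12}$, with $\beta(x,x)$ in place of $\beta(x)$. Validity after division by $\beta_0$ gives the domination used in Lemma 1. Nothing else about the cross-covariance was used. $\square$

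**Proof of Lemma 3.** We use the product Ramsey theorem [9]. It states that if $q$-tuples of $N$-element sets of integers are finitely colored, then for every $M$ there are $M$-element sets $E_1,\dots,E_q$ such that all tuples of their $N$-element subsets have one color.

Fix $\eta>0$, and regard the data as $q=2n$ columns of length $N$. Partition the line into $M$ intervals so that, with probability at least $1-\eta$ under both laws, the entries of each latent column fall in distinct intervals.

For an integer array $\mathbf m$, put $\bar\phi(\mathbf m)=\mathbb E\phi(2\mathbf m+\mathbf u)$, where $\mathbf u$ has independent uniform entries on $[0,1]$. Color a tuple of $N$-element sets by the list of values of $\bar\phi$ over all orderings within columns, rounded down to multiples of $\eta$. The theorem supplies sets $E_{i,s}$ and a rank test $\phi^*$ with the following property. Whenever the columns of $\mathbf m$ have distinct entries from these sets, $\bar\phi(\mathbf m)$ is within $\eta$ of $\phi^*$ evaluated at the ranks of $\mathbf m$.

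On the $j$th interval, define $g_{i,s}(z)=2m_{i,s,j}+u_{i,s,j}+\epsilon\arctan z$. Here $m_{i,s,j}$ is the $j$th smallest element of $E_{i,s}$, and the $u_{i,s,j}$ are independent uniforms. These functions are strictly increasing. For small $\epsilon$, given latent values in distinct intervals, the arctangent terms change the law of $Y$ by at most $\eta$ in total variation.

Averaged over this random $g$, the expectations of $\phi$ and $\phi^*$ therefore differ by at most $3\eta$ under each law. The error probabilities of $\phi^*$ sum to at least $1-v$. Let $\eta\to0$. $\square$

**Proof of Lemma 4.** Whiten the latent values of variable $i$, separately in each realization, to obtain a standard normal vector $\xi_i$. Under $\mathbb P_1$, the matrix $M=\operatorname{Cov}(\xi_1,\xi_2)$ has norm at most $\delta$, by the white noise representation. Let $\Pi_i$ project onto the span of the revealed linear functionals, and put $x_i=\Pi_i\xi_i$ and $K=\Pi_1M\Pi_2$. Then $\|K\|_F^2=\sum_k\mathcal I(A_1^k,A_2^k)$.

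The search rules are the same under both laws. Hence the likelihood ratio $\Lambda$ of the record is the ordinary Gaussian likelihood ratio of the revealed values. With $x=(x_1',x_2')'$ and $H=\begin{pmatrix}0&K\\K'&0\end{pmatrix}$,
$$-\log\Lambda=\tfrac12\log\det(\mathrm I+H)+\tfrac12x'\{(\mathrm I+H)^{-1}-\mathrm I\}x.$$
We have $\log\det(\mathrm I+H)\le\operatorname{tr}H=0$. Since $\|H\|\le1/2$, we also have $(\mathrm I+H)^{-1}-\mathrm I\preceq-H+2H^2$. Thus
$$-\log\Lambda\le-x_1'Mx_2+|\Pi_1Mx_2|^2+|\Pi_2M'x_1|^2.\tag{9}$$

Let $\Pi_i^0$ be the projection after the prescribed queries, and put $y_i=\Pi_i^0\xi_i$. Under $\mathbb P_0$, the searches are independent given $y=(y_1,y_2)$. By Gram–Schmidt, each later query adds to $x_i$ a predictable unit vector, orthogonal to the earlier ones, times a conditionally standard normal variable. The number of queries is bounded, so
$$\mathbb E_0(x_i\mid y)=y_i,\qquad\mathbb E_0(x_ix_i'\mid y)=y_iy_i'+\mathbb E_0(\Pi_i-\Pi_i^0\mid y).$$
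The conditional mean of (9) is therefore at most
$$|y_1'My_2|+|My_2|^2+|M'y_1|^2+2\,\mathbb E_0(\|K\|_F^2\mid y).$$
The first three terms have total mean at most $\sqrt m\,\delta+2m\delta^2$. Finally, $\sqrt\Lambda\ge\mathbf 1_{\mathcal G}(1+\frac12\log\Lambda)$ gives
$$v'^2\le2(1-\mathbb E_0\sqrt\Lambda)\le2\,\mathbb P_0(\mathcal G^c)+\mathbb E_0[-\mathbf 1_{\mathcal G}\log\Lambda].\qquad\square$$

**Lemma 9.** *Let $\Sigma$ be the identity. Suppose $|\beta|\le\delta$, and that $\beta$ vanishes outside the open ball $B=B(x_0,\lambda)$, $0<\lambda\le\infty$. For $\zeta\ge1$, put $\pi_i(\ell)=\min(1,\zeta N\ell^{\nu_i})$.*

(a) *Let $\lambda\ge h$, and let $A_1,A_2\subset\mathcal S$ be independent random sets. Suppose $\mathbb P(\operatorname{dist}(x,A_i)\le2\ell)\lesssim\pi_i(\ell)$ for all $x$ and all dyadic $\ell\in[h,1]$. Then*
$$\mathbb E\,\mathcal I(A_1,A_2)\lesssim\delta^2\min(\lambda,1)^d\,n\,\pi_1(h)\pi_2(h).$$

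(b) *If $\lambda\le1$ and one of the finite sets $A_1,A_2$ avoids $B(x_0,3\lambda)$, then $\mathcal I(A_1,A_2)\lesssim\delta^2$.*

**Proof.** The spectral density of $C_{ii}$ is proportional to $(1+|w|^2)^{-\nu_i-d/2}$. Hence the reproducing kernel space of $C_{11}\otimes C_{22}$ is the Sobolev tensor product $H^{\nu_1+d/2}\otimes H^{\nu_2+d/2}$. Write $\|\cdot\|_\otimes$ for its norm.

The quantity $\mathcal I(A_1,A_2)$ is the squared norm of $C_{12}$ for the kernel restricted to $A_1\times A_2$. Restriction does not increase norms, so $\mathcal I\le\|f\|_\otimes^2$ for any $f$ that agrees with $C_{12}$ there.

We use two estimates. Plancherel's theorem gives, for $0<\ell\le1$,
$$\|f\|_\otimes^2\lesssim\ell^{-2\kappa-2d}\sum_{m\le2d+2}\ell^{2m}\|\partial^mf\|_{L^2}^2,\tag{10}$$
where the sum includes all derivatives of each order. With $G_t=G_t^{12}$, direct differentiation gives
$$|\partial^mG_t(x,y)|\lesssim\delta\,t^{-m}e^{-t^2}\min(1,\lambda/t)^d\exp\Big\{-c\,\frac{|x-y|^2+\operatorname{dist}(x,B)^2}{t^2}\Big\}.\tag{11}$$

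(a) For $t\ge h$, let $\ell$ be the largest dyadic number not exceeding $\min(t,1)$. Choose cutoffs $\chi_i$ equal to one on $A_i$, supported within distance $2\ell$ of it, and with $m$th derivatives $O(\ell^{-m})$. Replace $G_t$ in (2) by $\chi_1(x)\chi_2(y)G_t$. By (10), (11) and independence,
$$\mathbb E\|t^\kappa\chi_1\chi_2G_t\|_\otimes^2\lesssim\delta^2\min(\lambda,1)^d\,t^{-d}\pi_1(t)\pi_2(t).$$
Now $t^{-d}\pi_1(t)\pi_2(t)\le(t/h)^{\kappa-d}\,n\,\pi_1(h)\pi_2(h)$, and $\kappa<d$. Minkowski's inequality with respect to $dt/t$ gives the required bound for this part.

Let $C^<$ be the part of $C_{12}$ coming from $t<h$. Take a smooth $\psi$ supported in $B(0,1/2)$, with $0\le\psi\le\psi(0)=1$. Replace $C^<$ by
$$\sum_{s\in A_1,\,s'\in A_2}C^<(s,s')\,\psi\Big(\frac{x-s}h\Big)\psi\Big(\frac{y-s'}h\Big).$$
By (10), its squared norm is $O(h^{-2\kappa}\sum_{A_1\times A_2}C^<(s,s')^2)$. By (11), the sum of $h^{-2\kappa}C^<(s,s')^2$ over all grid pairs is $O(\delta^2n\min(\lambda,1)^d)$. Each pair is included with probability $O(\pi_1(h)\pi_2(h))$, which proves (a).

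(b) Suppose $A_1$ avoids $B(x_0,3\lambda)$; the other case is symmetric. For $t\le\lambda$, multiply $G_t$ by a cutoff $\chi(x)$ at scale $\lambda$ that vanishes on $B(x_0,2\lambda)$ and equals one outside $B(x_0,3\lambda)$. Then (10) and (11) give
$$\|t^\kappa\chi G_t\|_\otimes^2\lesssim\delta^2(\lambda/t)^de^{-c\lambda^2/t^2}\quad(t\le\lambda),\qquad\|t^\kappa G_t\|_\otimes^2\lesssim\delta^2(\lambda/t)^d\quad(t>\lambda).$$
The square roots integrate against $dt/t$ to $O(\delta)$. $\square$

**Proof of Theorem 5.** (i) Take $\lambda=n_{\rm eff}^{-1/(2\alpha+d)}+K\lambda_0$ with $K\ge1$. Then $J(\lambda)\ge\min(N,K^{\nu_2})$. Choose $K$, and then $N_0$, large in terms of $\eta$. For $N\ge N_0$ and large $n$, we have $\lambda\le\lambda_1$.

Also $\lambda\ge h^{d(1+a)/(2\alpha+d)}$, and this exponent is below one. Hence $\lambda/h\to\infty$ and $\varepsilon(h)\lesssim\lambda^\alpha$, so Proposition 2 gives the result. For $N<N_0$ the assertion is trivial for large $z$, because $\lambda_0$ is bounded below.

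(ii) Compare $\beta=0$ with $\beta(x)=\delta\psi((x-x_0)/\lambda)$, where $\delta=c_1\lambda^\alpha$ and $\psi$ is as above. For $\lambda\le1$ and small $c_1$, both belong to the class. Suppose the rank laws are within total variation distance $1/2$. Then Lemma 3 shows that any estimator has worst-case probability at least $1/4$ of an error of at least $\delta/2$. We verify this for two values of $\lambda$, one for each term of the bound.

*First term.* Let $\lambda=(n_{\rm eff}\log n)^{-1/(2\alpha+d)}$, which exceeds $h$ for large $n$. Let $\zeta$ be a large multiple of $\sqrt{\log n}$. By (4) and a union bound, the following event has probability at least $0.99$ under both laws: $|Z_i^k(s)-Z_i^k(s')|\le\zeta\ell^{\nu_i}$ for all $i,k$ and all grid sites $s,s'$ in a common dyadic cube of side $\ell$.

Search variable $i$ as follows. In each half-open dyadic cube $R$ of side $\ell\ge h$, choose a grid site $s_R$ uniformly and independently. All realizations are active in the unit cube. In a cube $R$, reveal $Z_i^k(s_R)$ for each active $k$. A realization stays active in the children of $R$ exactly when its value is within $2\zeta\ell^{\nu_i}$ of that of another active realization.

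On the event above, this determines the ranks. Given $k,k'$ and $s$, take the smallest cube $R\ni s$ in which both are active. If $R$ has side $h$, both values at $s$ have been revealed. Otherwise their values at $s_R$ differ by more than $2\zeta\ell^{\nu_i}$, so their order is the same at $s$.

A difference of two realizations has bounded density at each site. Hence $k$ is active in a given cube of side $\ell$ with probability $O(\pi_i(\ell))$. A ball of radius $2\ell$ meets boundedly many dyadic cubes of each side $\ell'\ge\ell$. The chosen site of such a cube falls in the ball with probability $O((\ell/\ell')^d)$, independently of activity in that cube. Queries from smaller cubes require an active ancestor of side $\ell$. Thus
$$\mathbb P_0(\operatorname{dist}(x,A_i^k)\le2\ell)\lesssim\sum_{\ell'\ge\ell\ \rm dyadic}(\ell/\ell')^d\,\pi_i(\ell')\lesssim\pi_i(\ell).$$
Lemma 4, with $m=0$ and $\mathcal G$ the sure event, and Lemma 9(a) give
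$$v'^2\lesssim\delta^2\min(\lambda,1)^d\,nN\,\pi_1(h)\pi_2(h)\lesssim\delta^2\min(\lambda,1)^d\,n_{\rm eff}\log n.\tag{12}$$
The last expression equals $c_1^2$. Since $v\le v'+0.02$, a small $c_1$ suffices.

*Second term.* Let $\lambda=\lambda_0(c_2/\log N)^{1/\nu_2}$ with $c_2$ small, so that $J(\lambda)\le c_2/\log N$. Fix $x_1$ at distance $3\lambda$ from $x_0$, and now let $\zeta$ be a large multiple of $\sqrt{\log N}$.

By (4) and Dudley's entropy bound, the supremum of $|Z_i^k-Z_i^k(x_1)|$ over $B(x_0,3\lambda)$ has mean $O(\lambda^{\nu_i})$. By the Borell–TIS inequality, it has Gaussian tails on that scale [1]. With probability at least $0.99$, it is therefore at most $\zeta\lambda^{\nu_i}$ for all $i,k$.

Each search first reveals all $N$ values at $x_1$. Call $k$ active if its value is within $2\zeta\lambda^{\nu_i}$ of another. Reveal the whole grid for active realizations, and only the sites outside $B(x_0,3\lambda)$ for the others. On the event just described, this determines the ranks.

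Let $\mathcal G$ be the event that no realization is active in both variables. By independence, $\mathbb P_0(\mathcal G^c)\lesssim\zeta^2J(\lambda)\lesssim c_2$. On $\mathcal G$, Lemma 9(b) applies to every realization. Lemma 4 with $m=N$ gives
$$v'^2\lesssim c_2+\sqrt N\delta+N\delta^2.$$
Since $\lambda\le\lambda_0\le N^{-3/2}$ and $\alpha\ge1/3$, we have $\sqrt N\delta\le c_1$. Taking $c_1,c_2$ small completes the proof. $\square$

**Proof of Theorem 6.** The choice of $\alpha$ gives $\varepsilon(h)\lesssim(nN)^{-1/2}\le n_{\rm eff}^{-1/2}$. Also $J(\lambda_1)\asymp N$, so the upper bound follows from Proposition 2.

For the lower bound, compare the constants $0$ and $\delta=c_1(n_{\rm eff}\log n)^{-1/2}$. Apply (12) with $\lambda=\infty$, followed by Lemma 3.

Now fix $N$. Consider the event that $Z_i^1<\dots<Z_i^N$ throughout $[0,1]^d$ for both $i$. It has positive probability for every constant $|\beta|<1$, for two reasons. A centered Gaussian law on continuous functions gives positive mass to every ball about zero. Also, shifts that are constant on the cube belong to the Cameron–Martin space, which contains the product of the two marginal Sobolev spaces.

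On this event the ranks take one fixed value. For two fixed values of $\beta$, the distance $v$ is therefore bounded away from one as $n\to\infty$. Lemma 3 rules out uniform consistency. $\square$

**Proof of Theorem 7.** Compare the constants $0$ and $\delta$. Let $\zeta$ be a large multiple of $\sqrt{\log n}$, and put $\ell=(nN\zeta)^{-1/(d+\nu_2)}$. Reveal variable 1 on the whole grid. Reveal variable 2 on a lattice of spacing $\ell$ covering a neighborhood of the cube.

Interpolate each $Z_2^k(s)$, $s\in\mathcal S$, from boundedly many nearby lattice points, using bounded weights that reproduce polynomials of degree less than some integer $m>\nu_2$. By the spectral representation, the error variance is at most a constant times
$$\int\min(1,|\ell w|^{2m})\,|w|^{-2\nu_2-d}\,dw\lesssim\ell^{2\nu_2}.$$
With probability at least $0.99$, all errors are at most $\zeta\ell^{\nu_2}$.

Now reveal $Z_2^k(s)$ whenever its interpolant is within $2\zeta\ell^{\nu_2}$ of the interpolant of another realization at $s$. On the same event, this determines the ranks. The interpolants are independent across realizations, with variances bounded below for large $n$. The expected number of revealed values of variable 2 is thus
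$$O\big(N\ell^{-d}+nN^2\zeta\ell^{\nu_2}\big)=O(N\ell^{-d}).$$
Every canonical correlation is at most $\delta$, so $\mathcal I(A_1,A_2)\le\delta^2|A_2|$. Lemma 4 gives $v'^2\lesssim\delta^2N\ell^{-d}$. Take $\delta$ to be a small multiple of $(N\ell^{-d})^{-1/2}$ and apply Lemma 3. $\square$
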